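\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CX}{\mathcal{C}_{\mathcal X}}
\newcommand{\CU}{\mathcal{C}_{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[2]{[\![#1,#2]\!]}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{B\'ezier Reachable Polytopes with Optimal Margins:\\
Nearly Complete Certificates for Fully Actuated Planning Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

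\begin{document}
\maketitle

\begin{abstract}
A B\'ezier reachable polytope is a system of linear inequalities on the control points of a planned curve which guarantees that a tracking controller respects state and input constraints. The known guarantee is one-sided: it does not say which feasible maneuvers are rejected. For fully actuated planning models with a given polytope of safe state-input pairs, we construct certificates with $O(p)$ inequalities for curves of order $p$ that keep this guarantee and are complete up to a vanishing margin. If two states are joined in the given time by a trajectory with a measurable input, and it clears the constraints by $Cp^{-2}$ in the state and $Cp^{-1}$ in the input, then they are joined by a certified curve. For models with Lipschitz derivatives the two margins may be exchanged, and if the input fields also commute, both may be taken to be $Cp^{-2}$. In each class these orders are optimal in the worst case, for any certificate on curves of order $p$. For a nonlinear model we use a finite family of polytopes, each built along a reference curve. For a linear model one polytope suffices, and margin $\eps$ costs $O(\eps^{-1/2})$ inequalities. On the double integrator this count is optimal, whereas testing the Bernstein control points of a subdivided curve takes $\Omega(\eps^{-3/4})$.
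\end{abstract}

\section{Introduction}

In a layered control architecture, a decision layer selects waypoints, a planner joins them using a simplified model, and a tracker makes the physical system follow the plan \cite{matni}. The decision layer knows the layers below it only through a description of what they can do. That description can be wrong in two ways. If it admits a maneuver that cannot be executed, the system is unsafe. If it omits maneuvers that can be executed, solvable tasks are reported as infeasible.

The first kind of error is well understood. Tube methods \cite{mayne}, Hamilton-Jacobi analysis \cite{fastrack} and Lyapunov arguments \cite{multirate} all bound the tracking error. Starting from such a bound, Csomay-Shanklin and Ames \cite[Theorem 1]{source} proved that there are linear inequalities on the control points of a B\'ezier curve which imply the closed-loop constraints at all times. These \emph{B\'ezier reachable polytopes} have been used for graph search on hardware \cite{cluttered}. More recent work optimizes the error tube together with the control points \cite{tube}, or builds approximate polytopes of motions for underactuated models by sampling \cite{pas}. None of these polytopic constructions comes with a bound on the second kind of error.

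Related approximation results do not supply such a bound. Bernstein approximants satisfy constraints relaxed by $O(1/p)$ when the state derivative and the input are twice continuously differentiable \cite{cichella}, and pseudospectral rates also depend on the smoothness of the trajectory \cite{kang}. Maneuvers at the edge of a reachable set, however, typically have discontinuous inputs. Approximation of arbitrary inputs beyond first order has been studied for time discretizations, where the commutativity of the input fields plays a central role \cite{veliov,krastanov}. Finally, the enclosure of a given polynomial can be tightened by other bases \cite{minvo}, by conic tests \cite{harris} or by adapted subintervals \cite{vila}. A two-sided certificate has to handle rough inputs, exact endpoints, continuous-time constraints and the number of inequalities together.

This paper gives such a certificate for the fully actuated planning models of \cite{source}, relative to a given polytope of safe state-input pairs. Theorem~\ref{thm:main} retains the conclusion of \cite[Theorem 1]{source} with $O(p)$ inequalities. It adds that every trajectory with a small margin is matched, with the same endpoints, by a certified curve of order $p$. One polytope serves a linear model, and $O(p^{4n})$ suitably placed polytopes serve a nonlinear model with $n$ states (Corollary~\ref{cor:reach}). Theorem~\ref{thm:lower} shows that the margins have the best possible orders for Lipschitz, smooth and commuting models. In particular, for a general smooth model either the state margin or the input margin can be of order $p^{-2}$, but the other must then be of order $p^{-1}$. Corollary~\ref{cor:size} shows that the construction of \cite{source} cannot reach the same accuracy with the same order of inequalities, under any subdivision.

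\section{Background}

We work in the setting of \cite{source}. A full-order system with state $\mathbf x$ is driven by a controller $\mathbf k(\mathbf x,x,u)$ which follows a plan $(x,u)$ on $I=[0,T]$. Maps $\Pi$ and $\Psi$ with $\Pi\circ\Psi=\mathrm{id}$ pass between the two state spaces. We are given a \emph{tracking certificate}, that is, a set-valued map $\mathcal E$ such that the closed-loop state satisfies $\mathbf x_{\rm cl}(t)\in\Psi(x(t))\oplus\mathcal E(u(t))$ on $I$. The closed loop is required to obey
\begin{equation}\label{eq:req}
\Pi(\mathbf x_{\rm cl}(t))\in\CX,\qquad \mathbf k(\mathbf x_{\rm cl}(t),x(t),u(t))\in\CU,\qquad t\in I.
\end{equation}
Plans are generated by the \emph{planning model}
\begin{equation}\label{eq:model}
q^{(\gamma)}=f(x)+g(x)u,\qquad x=(q,\dot q,\dots,q^{(\gamma-1)})\in\R^n,\qquad q,u\in\R^m.
\end{equation}

\begin{assumption}\label{ass:main}
The set $\CX$ is a compact polytope, $f$ and $g$ are locally Lipschitz, and $g$ is invertible on $\CX$.
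\end{assumption}

We also write \eqref{eq:model} as $\dot x=X(x)w=\sum_{i=0}^m w_iX_i(x)$ with $w=(1,u)$, so that $X_0$ is the drift. The model is \emph{smooth} if $f$ and $g$ have locally Lipschitz derivatives. It is \emph{commuting} if it is smooth and $[X_i,X_j]=DX_jX_i-DX_iX_j$ vanishes on $\CX$ for $i,j\ge1$. A smooth model commutes if $m=1$, or if $g$ does not depend on $q^{(\gamma-1)}$, as is the case for rigid manipulators. The model is \emph{linear} if $f$ is affine and $g$ is constant.

\begin{definition}
A nonempty compact polytope $\Z\subset\CX\times\R^m$ is \emph{safe} if $\Pi(\mathbf x)\in\CX$ and $\mathbf k(\mathbf x,x,u)\in\CU$ for all $(x,u)\in\Z$ and all $\mathbf x\in\Psi(x)\oplus\mathcal E(u)$.
\end{definition}

Throughout, $\|\cdot\|$ is the $\infty$-norm of a vector, or its essential supremum over $I$ for a function.

\begin{example}
Let $\CX=\{x: a_i^\top x\le b_i\}$ and let $\CU$ be the box of radius $u_{\max}$. Suppose that $\mathcal E(u)$ lies in the ball of radius $e_0+L_e\|u\|$ and that $\Pi,\Psi,\mathbf k$ are Lipschitz. For any point $x_*$, the triangle inequality shows that
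\begin{align*}
a_i^\top x+L_\Pi\|a_i\|_1(e_0+L_e\|u\|)&\le b_i,\\
L_{\mathbf k}\big(e_0+(1+L_e)\|u\|+(1+L_\Psi)\|x-x_*\|\big)&\le u_{\max}-\|\mathbf k(\Psi(x_*),x_*,0)\|
\end{align*}
define a safe polytope, provided they are feasible. Up to constants, these are the conditions of \cite[Lemmas 1 and 2]{source}.
\end{example}

Fix any safe polytope $\Z$. Completeness will be measured against $\Z$, so conservatism in the choice of $\mathcal E$ or $\Z$ is outside our scope.

\begin{definition}
Let $\Z(\eps_x,\eps_u)$ be the set of $(x,u)$ such that $(x+e,u+e')\in\Z$ whenever $\|e\|\le\eps_x$ and $\|e'\|\le\eps_u$. A \emph{trajectory} is a solution $(x,u)$ of \eqref{eq:model} on $I$ with $u$ bounded and measurable. It has \emph{margin} $(\eps_x,\eps_u)$ if $(x(t),u(t))\in\Z(\eps_x,\eps_u)$ for almost all $t$.
\end{definition}

The set $\Z(\eps_x,\eps_u)$ is described by the inequalities of $\Z$ with smaller right-hand sides.

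\begin{problem}
Find a small number of linear inequalities on B\'ezier control points which imply \eqref{eq:req}, and which admit a curve between the endpoints of every trajectory with a prescribed margin.
\end{problem}

Constants, including those in $O(\cdot)$, depend only on the model, $\CX$, $\Z$ and $T$. They never depend on $p$, on the trajectory or on its margin. Multiplying the $X_i$ by a smooth cutoff equal to one near $\CX$, we may assume that they are bounded and globally Lipschitz, together with their derivatives in the smooth case.

\section{B\'ezier Curves}

A B\'ezier curve of order $p$ is $\mathbf b(t)=\mathbf p\mathbf z(t)$, where $\mathbf z$ is the Bernstein basis of degree $p$ on $I$ and the columns of $\mathbf p\in\R^{m\times(p+1)}$ are the control points. Its state curve $\B=(\mathbf b,\dots,\mathbf b^{(\gamma-1)})$ and its top derivative $v_\B=\mathbf b^{(\gamma)}$ are linear in $\vec{\mathbf p}=\mathrm{vec}(\mathbf p)$. Where $g(\B)$ is invertible, $\B$ solves \eqref{eq:model} with the input
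\begin{equation}\label{eq:uB}
u_\B=\Gamma(\B)v_\B-\beta(\B),\qquad \Gamma=g^{-1},\quad \beta=g^{-1}f.
\end{equation}
Let $\mathcal P_\ell$ denote the polynomials of degree at most $\ell$. Our first property is Hermite interpolation.

\begin{property}[Boundary Values]\label{prop:hermite}
For any $e,e'\in\R^n$ there is a curve of order $2\gamma-1$ with $\B(0)=e$, $\B(T)=e'$ and $\|\B\|+\|v_\B\|=O(\|e\|+\|e'\|)$.
\end{property}

We will turn rough trajectories into polynomials by averaging. Averaging preserves convex constraints, and it nearly preserves the dynamics if it nearly commutes with the integral $Jw(t)=\int_0^tw$.

\begin{definition}\label{def:avg}
An \emph{average of width $h$} is an operator $Aw(t)=\int_IK(t,s)w(s)\,ds$ with a nonnegative symmetric polynomial kernel such that
\[
A1=1,\qquad \int_IK(t,s)|t-s|^4ds\le h^4,\qquad \|AJw-JAw\|\le h^2\|w\|
\]
for all $t\in I$ and all bounded $w$.
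\end{definition}

By symmetry, an average preserves integrals over $I$. Taking $w=1$ gives $\|At-t\|\le h^2$, so Taylor's formula yields
\begin{equation}\label{eq:taylor}
\|A\varphi-\varphi\|\le h\Lip\varphi,\qquad \|A\varphi-\varphi\|\le h^2(\|\dot\varphi\|+\Lip\dot\varphi).
\end{equation}
Let $\Lambda(t)=h^{-1}(1+|t|/h)^{-3}$, which has $\int_\R\Lambda=1$ and $\int_\R|t|\Lambda=h$. The function $\chi(t,s)=(A1_{[0,t]})(s)-1_{[0,t]}(s)$ is at most $\min(1,h^4/|t-s|^4)$ in absolute value, by Markov's inequality. Hence
\begin{equation}\label{eq:chi}
J(Aw-w)(t)=\int_I\chi(t,s)w(s)\,ds,\qquad |\chi(t,s)|\le 8h\Lambda(t-s).
\end{equation}

The next operator is the classical Jackson convolution on the sphere, restricted to functions of the height. What we need from it is a commutator bound that holds up to the ends of $I$.

\begin{property}[Averaging]\label{prop:avg}
For each $d\ge1$ there is an average $A_d$ of width $O(1/d)$ whose kernel $K_d$ has degree at most $d$ in each variable. It maps each $\mathcal P_\ell$ into itself, and $\|A_d\varphi-\varphi\|\le c_0(\ell/d)^2\|\varphi\|$ for $\varphi\in\mathcal P_\ell$, with $c_0$ an absolute constant.
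\end{property}

\begin{proof}
Rescale $I$ to $[-1,1]$, so that $J$ integrates from $-1$. Regard $w$ as a function of the height on the unit sphere in $\R^3$. Its mean over the circle of geodesic radius $\theta\in(0,\pi)$ about a point of height $t$ is
\[
M_\theta w(t)=\frac1\pi\int_0^\pi w\big(t\cos\theta+\sqrt{1-t^2}\sin\theta\cos\phi\big)\,d\phi .
\]
Odd powers of $\cos\phi$ integrate to zero, so $M_\theta$ preserves $\mathcal P_\ell$. Circular means are self-adjoint on the sphere, and the height of a uniform point is uniform on $[-1,1]$. Thus $M_\theta$ is self-adjoint on $L^2[-1,1]$.

\emph{The kernel.} Let $N=\lfloor d/4\rfloor+1$ and $\kappa(\cos\theta)=(\sin(N\theta/2)/\sin(\theta/2))^8$. Then $\kappa$ is a polynomial of degree $4(N-1)\le d$. Let $\mu$ be the probability measure on $(0,\pi)$ proportional to $\kappa(\cos\theta)\sin\theta\,d\theta$, and put $A_d=\int M_\theta\,d\mu$. Its kernel is a positive multiple of
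\[
\int_0^\pi\kappa\big(ts+\sqrt{1-t^2}\sqrt{1-s^2}\cos\phi\big)\,d\phi ,
\]
which is nonnegative, symmetric and polynomial of degree at most $d$ in each variable. We have $\kappa\le\min(N,\pi/\theta)^8$ everywhere and $\kappa\ge(2N/\pi)^8$ for $\theta\le\pi/N$. Therefore $\int\theta^4d\mu=O(d^{-4})$ and $\int\theta^2d\mu=O(d^{-2})$. Points at distance $\theta$ have heights within $\theta$ of each other, which gives the moment bound.

\emph{Polynomials.} On a great circle, $\varphi\in\mathcal P_\ell$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality bounds its second derivative by $\ell^2\|\varphi\|$. Pairing opposite points of the circle of radius $\theta$ gives $\|M_\theta\varphi-\varphi\|\le\frac12\ell^2\theta^2\|\varphi\|$, and we integrate against $\mu$.

\emph{The commutator.} Let $P(t,s)$ be the fraction of the circle of radius $\theta$ about a point of height $t$ that lies above height $s$. Then $M_\theta Jw(t)=\int P(t,s)w(s)\,ds$, while self-adjointness gives $JM_\theta w(t)=\int(1-P(s,t))w(s)\,ds$. It suffices to prove, for $|t|<1$, that
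\begin{equation}\label{eq:girard}
\int_{-1}^1|P(t,s)+P(s,t)-1|\,ds\le3\theta^2 .
\end{equation}
Write $t=\cos a$ and $s=\cos b$. If $\theta<|a-b|$, one fraction is $0$ and the other is $1$, so the integrand vanishes. If $\theta>a+b$ or $\theta>2\pi-a-b$, then $b$ is within $\theta$ of $0$ or $\pi$. These $s$ have total measure at most $\theta^2$, and the integrand is at most one.

For all other $s$, apart from finitely many, there is a spherical triangle formed by the north pole and two points of heights $t$ and $s$ at distance $\theta$. These $s$ lie in an interval of length $2\sin a\sin\theta$. The angles at the two points are $\pi P(t,s)$ and $\pi P(s,t)$. Let $\nu$ be the angle at the pole. By Girard's theorem,
\[
\pi\big(P(t,s)+P(s,t)-1\big)=\text{area}-\nu .
\]
The triangle lies in a lune of area $2\nu$, so the integrand is at most $\nu/\pi$. The horizontal projections of the two points make the angle $\nu$, are within $\theta$ of each other, and the first has length $\sin a$. If $\theta<\sin a$, this gives $\nu\le\arcsin(\theta/\sin a)$. Hence $\nu\le\pi\theta/\sin a$ in all cases. These $s$ contribute at most $2\theta^2$, which proves \eqref{eq:girard}.
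\end{proof}

We now replace the Bernstein control polygon by another finite set of points. Inverting a positive kernel on polynomials of low degree is an idea from sum-of-squares theory \cite{fang,laurent}. We combine it with Gauss quadrature.

Fix $p$, and fix an integer $D=O(p)$ with $D\ge3p$ and $c_0(3p/D)^2\le\frac12$. By a Neumann series, $A_D$ is invertible on $\mathcal P_{3p}$ and its inverse has norm at most $2$. Let $t_0,\dots,t_D$ be the Gauss-Legendre nodes of $I$. The \emph{kernel points} of a vector polynomial $\varphi\in\mathcal P_{3p}$ are
\[
\varphi^\sharp_j=(A_D^{-1}\varphi)(t_j),\qquad j=0,\dots,D.
\]
They depend linearly on $\varphi$.

\begin{property}[Convex Hull]\label{prop:hull}
Let $\varphi\in\mathcal P_{3p}$, $1\le d\le p$ and $S=A_DA_d$.
\begin{enumerate}
\item[(i)] $\varphi(t)\in\mathrm{conv}\{\varphi^\sharp_0,\dots,\varphi^\sharp_D\}$ for all $t\in I$.
\item[(ii)] $\|\varphi^\sharp_j\|\le2\|\varphi\|$ for all $j$.
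\item[(iii)] $S$ is an average of width $O(1/d)$ with values in $\mathcal P_d$. If a bounded function $w$ lies almost everywhere in a closed convex set, then all kernel points of $Sw$ lie in that set.
\end{enumerate}
\end{property}

\begin{proof}
The Gauss rule has positive weights $\omega_j$ and is exact on $\mathcal P_{2D+1}$. Thus $\varphi(t)=\sum_j\omega_jK_D(t,t_j)\varphi_j^\sharp$, and the coefficients are nonnegative and sum to one. This is (i). Item (ii) is the bound on $A_D^{-1}$.

Both $A_D$ and $A_d$ are self-adjoint and preserve every $\mathcal P_\ell$. They are therefore diagonal in the Legendre basis and commute, so the kernel of $S$ is symmetric. The moment bound for $S$ follows from Minkowski's inequality. The commutator bound follows from $SJ-JS=A_D(A_dJ-JA_d)+(A_DJ-JA_D)A_d$. Finally, $(Sw)_j^\sharp=(A_dw)(t_j)$ is a mean of values of $w$.
\end{proof}

\section{State and Input Constraint Satisfaction}

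As in \cite{source}, the certificate is built around a reference. Let $V$ be the maximum of $\|X(x)(1,u)\|$ over $\Z$. A \emph{reference} is a polynomial curve $\bar x:I\to\CX$ of degree at most $p$ with $\|\dot{\bar x}\|\le V$. Constant curves are allowed. The cost of moving a distance $r$ away from the reference is measured by
\[
\omega(r)=\begin{cases}L_1r+L_2r^2&\text{if the model is smooth,}\\ r&\text{otherwise,}\end{cases}
\]
where $L_1$ and $L_2$ are the Lipschitz constants of $\Gamma$ and $D\beta$ on $\CX$. For a linear model, $\omega=0$. The required margins are given by the following table, of which a model may use every row that applies to it.
\begin{equation}\label{eq:table}
\begin{array}{c|l|cc}
&\text{model}&\delta_x&\delta_u\\\hline
\text{(A)}&\text{any}&p^{-2}&p^{-1}\\
\text{(B)}&\text{smooth}&p^{-1}&p^{-2}\\
\text{(C)}&\text{commuting}&p^{-2}&p^{-2}
\end{array}
\end{equation}

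This section proves the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\Z$ be a safe polytope. There is a constant $C$, and for every order $p$, reference $\bar x$ and radius $r>0$ there is an explicit system of at most $Cp$ inequalities
\begin{equation}\label{eq:FG}
\mathbf F\vec{\mathbf p}\le\mathbf G,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] \emph{Soundness.} Every B\'ezier curve satisfying \eqref{eq:FG} has $(\B(t),u_\B(t))\in\Z$ for all $t\in I$. When it is tracked, the closed loop satisfies \eqref{eq:req}.
\item[(ii)] \emph{Completeness.} Let $(\delta_x,\delta_u)$ be a row of \eqref{eq:table} that applies to the model. Let $(x,u)$ be a trajectory with margin $(C\delta_x,\eps)$, where $\eps\ge C\delta_u$. Then there is a B\'ezier curve of order $p$ with
\[
\B(0)=x(0),\qquad\B(T)=x(T),\qquad\|\B-x\|\le C/p,
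\]
which satisfies \eqref{eq:FG} for every $(\bar x,r)$ with $\|\B-\bar x\|\le r/2$ and $C\omega(r)\le\eps$. Moreover, $\B$ is itself a reference.
\end{enumerate}
\end{theorem}

We begin with the inequalities. The input \eqref{eq:uB} is in general neither polynomial in $t$ nor affine in $\vec{\mathbf p}$, so we replace it by a function that is both. For $\varphi=\Gamma$ or $\varphi=\beta$, put
\[
\tilde\varphi(t,x)=\int_IK_p(t,s)\big[\varphi(\bar x(s))+D\varphi(\bar x(s))(x-\bar x(s))\big]ds,
\]
omitting the derivative term if the model is not smooth. Define
\[
\tilde u_\B(t)=\tilde\Gamma(t,\bar x(t))\,v_\B(t)-\tilde\beta(t,\B(t)).
\]
This is a polynomial of degree at most $3p$. It is affine in $(\B(t),v_\B(t))$, with coefficients that are $O(1)$.

\begin{lemma}\label{lem:lin}
There is a constant $c_1$ with the following property. Put $\eta=c_1(p^{-2}+\omega(r))$ for a smooth model and $\eta=c_1(p^{-1}+\omega(r))$ otherwise. Then $\|u_\B(t)-\tilde u_\B(t)\|\le\eta$ whenever $\B(t)\in\CX$, $\|\B(t)-\bar x(t)\|\le r$ and $\|v_\B(t)\|\le2V+1$.
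\end{lemma}

\begin{proof}
For $x\in\CX$ we have $\|x-\bar x(s)\|\le\|x-\bar x(t)\|+V|t-s|$. In the smooth case, Taylor's formula on the convex set $\CX$ and the moment bound give
\[
\|\varphi(x)-\tilde\varphi(t,x)\|\le\Lip(D\varphi)\big(\|x-\bar x(t)\|^2+O(p^{-2})\big).
\]
Apply this to $\beta$ at $\B(t)$ and to $\Gamma$ at $\bar x(t)$, and use $\|\Gamma(\B(t))-\Gamma(\bar x(t))\|\le L_1r$. In the other case, argue in the same way with the bound $\Lip(\varphi)(\|x-\bar x(t)\|+O(p^{-1}))$.
\end{proof}

The system \eqref{eq:FG} consists of the following conditions, for $j=0,\dots,D$:
\begin{equation}\label{eq:cert}
\big(\B^\sharp_j,(\tilde u_\B)^\sharp_j\big)\in\Z(0,\eta),\qquad
\|(\B-\bar x)^\sharp_j\|\le r,\qquad
\|(v_\B)^\sharp_j\|\le2V+1 .
\end{equation}
If $\Z$ has $k_\Z$ inequalities, these are $(D+1)(k_\Z+2n+2m)$ linear inequalities in $\vec{\mathbf p}$.

The remaining lemmas concern completeness. In them $p$ is larger than a suitable constant, $d=\lfloor(p-\gamma-1)/3\rfloor$, and $S=A_DA_d$ has width $h=O(1/p)$. We first compare the responses to two inputs whose integrals are close. The change of variable in the proof is that of Goh \cite{goh}. For $y,w\in\R^{m+1}$ write $\br{y}{w}_x=\sum_{i,j=0}^my_iw_j[X_i,X_j](x)$. This expression is bilinear and skew in $(y,w)$.

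\begin{lemma}\label{lem:compare}
Let the model be smooth. Let $\dot x=X(x)w$ and $\dot y=X(y)\tilde w$ with $x(0)=y(0)$, where $w,\tilde w:I\to\R^{m+1}$ are $O(1)$. Put $Y=J(\tilde w-w)$ and $\nu=(w+\tilde w)/2$, and suppose that $\|Y\|=O(h)$. Let $\Phi(t,s)$ be the transition matrix of the linearization along $(x,w)$. Then $\|y-x\|=O(h)$, the transition matrix along $(y,\tilde w)$ is $\Phi+O(h)$, and
\begin{equation}\label{eq:expand}
y(t)-x(t)=X(x(t))Y(t)+\int_0^t\Phi(t,s)\br{Y(s)}{\nu(s)}_{x(s)}\,ds+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $y-x=J\big((X(y)-X(x))\tilde w\big)+J\big(X(x)\dot Y\big)$. Integration by parts shows that the last term is $O(h)$, and Gr\"onwall's inequality gives $\|y-x\|=O(h)$. This argument only needs fields that are Lipschitz on bounded sets. It therefore applies to the system augmented by its variational equation, which gives the claim on transition matrices.

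Put $e=y-x-X(x)Y$ and $H_{ij}=(DX_jX_i)(x)$. Expanding $X(y)$ about $x$ gives
\[
\dot e=\sum_j\tilde w_jDX_j(x)e+\sum_{i,j}H_{ij}(Y_i\tilde w_j-Y_jw_i)+O(h^2).
\]
In particular, both $e$ and $\dot e$ are $O(h)$. Since $\tilde w=\nu+\dot Y/2$ and $w=\nu-\dot Y/2$,
\[
\dot e=\sum_jw_jDX_j(x)e+\br{Y}{\nu}_x+\sum_j\dot Y_jDX_j(x)e+\frac12\sum_{i,j}H_{ij}\frac{d}{dt}(Y_iY_j)+O(h^2).
\]
Apply variation of constants. The functions $\Phi(t,\cdot)$, $DX_j(x)$ and $H_{ij}$ are Lipschitz in time, so the third and fourth terms contribute $O(h^2)$ after an integration by parts.
\end{proof}

For a commuting model, averaging the input averages the state to second order.

\begin{lemma}\label{lem:commute}
Let the model be commuting and let $(x,u)$ be a trajectory in $\Z$. The solution $y$ with input $Su$ and $y(0)=x(0)$ satisfies $\|y-Sx\|+\|y(T)-x(T)\|=O(h^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, Lemma~\ref{lem:compare} applies with $w=(1,u)$ and $\tilde w=Sw$. Here $Y_0=0$ and $\nu_0=1$, so $\br{Y}{\nu}_x=\sum_{i\ge1}Y_i[X_i,X_0](x)$. The commutator bound and \eqref{eq:taylor} give
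\[
Y=SJw-Jw+O(h^2),\qquad JY=SJ^2w-J^2w+O(h^2)=O(h^2).
\]
After an integration by parts, the integral in \eqref{eq:expand} is therefore $O(h^2)$, and $y-x=X(x)Y+O(h^2)$. As $Y(T)=0$, the endpoint estimate follows. Finally, average the identity $x(s)-x(t)=X(x(t))(Jw(s)-Jw(t))+O(|s-t|^2)$ over $s$ against the kernel of $S$. This gives $Sx-x=X(x)Y+O(h^2)$.
\end{proof}

Without commutativity, averaging erases small loops and can move the endpoint by order $h$. We compensate in advance, by changing how long each extreme input is applied. Exchanging time between interleaved inputs in order to create area is a device known from two-step nilpotent groups \cite{stoll}. Here, exchanging time of order $Rh$ creates an area of order $R^2h^2$, while averaging destroys only $O(Rh^2)$ on the same interval.

\begin{lemma}\label{lem:area}
Let the model be smooth and let $(x,u)$ be a trajectory in $\Z'=\Z(\eps_x,\eps_u)$. There is a measurable pair $(x^*,u^*)$ with values in $\Z'$ such that the solution $y$ with input $Su^*$ and $y(0)=x(0)$ satisfies
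\[
\|x^*-x\|+\|y-x\|=O(h),\qquad \|y(T)-x(T)\|=O(h^2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extreme inputs.} Write $\Z'=\{E_xx+E_uu\le c\}$, where only $c$ depends on the margin. The fiber of $\Z'$ over $x(t)$ is nonempty for every $t$, by compactness. For each set of $m$ independent rows of $E_u$, fix a positive combination of them that is not in the span of any $m-1$ rows. This gives $N$ linear objectives. Each has a unique maximizer on every nonempty fiber, because the rows with positive dual multipliers must span $\R^m$. Every vertex of a fiber is one of these maximizers.

The states with a nonempty fiber form a convex set. For each objective this set is covered by finitely many closed convex pieces, one for each dual feasible basis. On each piece the maximizer is affine in the state, with a linear part that does not depend on $c$. Hence the maximizers $u^1(t),\dots,u^N(t)$ over $x(t)$ are Lipschitz with constant $O(1)$. Put $w^k=(1,u^k)$. By measurable selection,
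\[
w=(1,u)=\sum_{k=1}^N\lambda_kw^k
\]
for a measurable function $\lambda$ with values in the unit simplex.

\emph{Step 2: the area lost by averaging.} For a measurable $\sigma$ from $I$ to the simplex, define
\[
Y^\sigma=J(S\sigma-\sigma),\qquad\nu^\sigma=\tfrac12(\sigma+S\sigma),\qquad\Delta^\sigma_{kl}=Y_k^\sigma\nu_l^\sigma-Y_l^\sigma\nu_k^\sigma ,
\]
and let $\bar\sigma_k(t)=\int_I\Lambda(t-s)\sigma_k(s)\,ds\in[0,1]$. We claim that, for an absolute constant $c'$ and every interval $W\subset I$,
\begin{equation}\label{eq:defect}
\int_W|\Delta_{kl}^\sigma|\le c'h\Big(h+\int_W\bar\sigma_k\bar\sigma_l\Big).
\end{equation}
By \eqref{eq:chi}, $|Y_k^\sigma|\le8h\bar\sigma_k$. Let $I'$ be an interval of length $h$ and let $t\in I'$. The moment bound shows that $1_{I'}(s)+(S1_{I'})(s)$ is at most an absolute multiple of $h\Lambda(t-s)$. By the symmetry of $S$, $\int_{I'}\nu_l^\sigma$ is then at most an absolute multiple of $h\bar\sigma_l(t)$. Also, $\bar\sigma_k$ varies by a factor of at most $8$ on $I'$. So $\int_{I'}|Y_k^\sigma|\nu_l^\sigma$ is at most an absolute multiple of $h\int_{I'}\bar\sigma_k\bar\sigma_l$. Cutting $W$ into such intervals and one shorter interval proves \eqref{eq:defect}.

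\emph{Step 3: the effect of exchanging time.} Let $\Theta:I\to\R^N$ be Lipschitz and vanish at both ends, with $\|\Theta\|=O(h)$ and $|\dot\Theta_k|\le\lambda_k/2$. Let $x^\Theta$ be the response from $x(0)$ to $w^\Theta=\sum_k(\lambda_k+\dot\Theta_k)w^k$. For this pair of inputs, the function $Y$ of Lemma~\ref{lem:compare} is
\[
Y=\sum_k\Theta_kw^k-Y^\circ,\qquad Y^\circ=J\Big(\sum_k\Theta_k\dot w^k\Big),
\]
and $\nu=w+\frac12\sum_l\dot\Theta_lw^l$. Both $Y^\circ$ and $\dot Y^\circ$ are $O(h)$, so integration by parts gives $\int_I\Phi(T,s)\br{Y^\circ}{w^l}_x\dot\Theta_l\,ds=O(h^2)$. Define
\[
\Omega_{kl}(s)=\Phi(T,s)\br{w^k(s)}{w^l(s)}_{x(s)}=-\Omega_{lk}(s),
\]
which is bounded and Lipschitz with constants $O(1)$. Then \eqref{eq:expand} becomes
\begin{equation}\label{eq:LQ}
x^\Theta(T)-x(T)=\mathcal L(\Theta)+\tfrac12\mathcal Q(\Theta,\Theta)+O(h^2).
\end{equation}
Here $\mathcal L(\Theta)=X(x(T))Y(T)+\int_I\Phi(T,s)\br{Y}{w}_x\,ds$ is linear in $\Theta$, and
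\[
\mathcal Q(P,Q)=\frac12\sum_{k,l}\int_I\Omega_{kl}\,(P_k\dot Q_l+Q_k\dot P_l)
\]
is symmetric and bilinear. Both take values in $\R^n$.

\emph{Step 4: windows.} Put $M=2nN^2$. Let $R\ge2$ be a constant to be chosen in Step 5, and put $H=Rh/(4N)$. For each pair $k<l$, cut $I$ from left to right into \emph{blocks} on which $\bar\lambda_k\bar\lambda_l$ has integral $Rh$. Group these into \emph{windows} of $4M$ consecutive blocks. One \emph{remainder} interval is left for each pair, on which the integral is less than $4MRh$. On a block $I'$,
\[
\int_{I'}\lambda_k\ge\int_{I'}\bar\lambda_k-\int_\R|t|\Lambda(t)\,dt\ge(R-1)h\ge Rh/2,
\]
and the same holds for $\lambda_l$.

Split a window $W$ of the pair $(k,l)$ into $M$ groups of four consecutive blocks. In the $i$th group, let $\varphi_i$ rise from $0$ to $H$ on the first block and return to $0$ on the third. Its slope is proportional to $\lambda_k$ on each of these two blocks and is zero elsewhere. Let $\psi_i$ do the same on the second and fourth blocks, using $\lambda_l$. Then
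\[
|\dot\varphi_i|\le\frac{\lambda_k}{2N},\qquad|\dot\psi_i|\le\frac{\lambda_l}{2N},\qquad
\varphi_i\dot\psi_i-\psi_i\dot\varphi_i\ge0,\qquad\int(\varphi_i\dot\psi_i-\psi_i\dot\varphi_i)=2H^2 .
\]
For $\xi\in\R^M$ with $\|\xi\|=1$, put $P^W=\sum_i\xi_i\varphi_i\,\mathbf e_k$ and $Q^W=\sum_i\xi_i\psi_i\,\mathbf e_l$, where $\mathbf e_k,\mathbf e_l$ are coordinate vectors. Then $\mathcal Q(P^W,P^W)=\mathcal Q(Q^W,Q^W)=0$, and $\mathcal Q(P^W,Q^W)=\int_W\Omega_{kl}\,m_W$ with
\[
m_W=\frac12\sum_i\xi_i^2(\varphi_i\dot\psi_i-\psi_i\dot\varphi_i)\ge0,\qquad H^2\le\int_Wm_W\le MH^2 .
\]

Order the windows of all pairs by their left endpoints, and choose their vectors $\xi$ in that order. We require that $\mathcal L(P^W)=\mathcal L(Q^W)=0$, and that $\mathcal Q$ vanish between each of $P^W,Q^W$ and each function chosen for an earlier window. Only overlapping windows impose a condition, and the interior of $W$ meets at most one earlier window of each other pair. This gives at most $2n+4n\big(\binom N2-1\big)<M$ homogeneous linear equations, so a solution with $\|\xi\|=1$ exists.

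For parameters $\alpha_W\in[-1,1]$, one for each window, let $\Theta=\sum_W(P^W+\alpha_WQ^W)$. Each index belongs to $N-1$ pairs, so $|\dot\Theta_k|\le\lambda_k/2$ and $\|\Theta\|\le Rh$. By \eqref{eq:LQ},
\begin{equation}\label{eq:gain}
x^\Theta(T)-x(T)=\sum_W\alpha_W\int_W\Omega_{kl}\,m_W+O(h^2),
\end{equation}
where $(k,l)$ is the pair to which $W$ belongs.

\emph{Step 5: restoring the clock.} The map $\tau(s)=s+\sum_k\Theta_k(s)$ is a bijection of $I$, with $\frac12\le\dot\tau\le\frac32$ and $|\tau(s)-s|\le NRh$. Define
\[
\sigma(\tau(s))=\frac{\lambda(s)+\dot\Theta(s)}{\dot\tau(s)},\qquad
u^*(\tau(s))=\sum_k\sigma_k(\tau(s))\,u^k(s),\qquad x^*(\tau(s))=x(s).
\]
Then $\sigma$ takes values in the simplex, $(x^*,u^*)$ takes values in $\Z'$, and $\|x^*-x\|=O(h)$. The response to $w^*=(1,u^*)$ is $x^\Theta\circ\tau^{-1}$, which ends at $x^\Theta(T)$. Moreover $(Jw^*)\circ\tau=Jw^\Theta$, so $\|J(w^*-w)\|=O(h)$.

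Since $\Lambda(\tau(s)-\tau(s'))\le8\Lambda(s-s')$ and $\lambda_k+\dot\Theta_k\le\frac32\lambda_k$, we have $\bar\sigma_k\circ\tau\le12\bar\lambda_k$. So if $W$ is a window or the remainder of the pair $(k,l)$,
\[
\int_W\bar\sigma_k\bar\sigma_l\le216\int_{\tau^{-1}(W)}\bar\lambda_k\bar\lambda_l\le216(4M+2N)Rh .
\]
By \eqref{eq:defect}, $\int_W|\Delta^\sigma_{kl}|\le c''Rh^2$, where $c''\ge1$ depends only on $n$ and $N$. We now fix $R=16N^2c''$. Then, for every choice of $\alpha$,
\begin{equation}\label{eq:small}
\int_W|\Delta^\sigma_{kl}|\le H^2 .
\end{equation}

\emph{Step 6: cancellation.} By \eqref{eq:small}, the map
\[
\alpha\mapsto\Big(-\int_W\Delta_{kl}^\sigma\Big/\int_Wm_W\Big)_W
\]
sends the parameter cube into itself. It is continuous. Indeed, $J\sigma=(J\lambda+\Theta)\circ\tau^{-1}$ is continuous in $\alpha$ for the uniform norm. Hence so are $S\sigma$ and $Y^\sigma$, while the bounded function $\sigma$ is weakly continuous in $\alpha$. Brouwer's theorem now gives an $\alpha$ with
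\begin{equation}\label{eq:fixed}
\int_W(\alpha_Wm_W+\Delta^\sigma_{kl})=0\qquad\text{for every window }W.
\end{equation}
(If there are no windows, $\Theta=0$ and there is nothing to choose.)

Fix this $\alpha$ and let $y$ be the response to $Sw^*$. As $\|J(Sw^*-w)\|=O(h)$, Lemma~\ref{lem:compare} gives $\|y-x\|=O(h)$. Since $w^k(\tau^{-1}(s))=w^k(t)+O(h+|t-s|)$, formula \eqref{eq:chi} and the moment bound give
\[
J(Sw^*-w^*)=\sum_kY_k^\sigma w^k+O(h^2),\qquad\tfrac12(w^*+Sw^*)=\sum_l\nu_l^\sigma w^l+O(h).
\]
Apply \eqref{eq:expand} to the inputs $w^*$ and $Sw^*$ at time $T$, where $J(Sw^*-w^*)$ vanishes. By Lemma~\ref{lem:compare}, the response to $w^*$ and its transition matrix are within $O(h)$ of $x$ and $\Phi$. Replacing them by $x$ and $\Phi$ costs $O(h^2)$, and we obtain
\[
y(T)-x^\Theta(T)=\sum_{k<l}\int_I\Omega_{kl}\Delta^\sigma_{kl}+O(h^2).
\]
Add \eqref{eq:gain}. The remainders contribute $O(h^2)$ by \eqref{eq:small}, so
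\[
y(T)-x(T)=\sum_W\int_W\Omega_{kl}\,(\alpha_Wm_W+\Delta^\sigma_{kl})+O(h^2).
\]
On each window the scalar factor has $L^1$ norm $O(h^2)$, and it has mean zero by \eqref{eq:fixed}. Since $\Omega_{kl}$ is Lipschitz, the integral over $W$ is $O(|W|h^2)$. The lengths of all windows add up to at most $N^2T$, which completes the proof.
\end{proof}

The last two lemmas produce a polynomial input. The next one produces a polynomial state with exact endpoints, in all three cases.

\begin{lemma}\label{lem:curve}
There is a constant $c_2$ with the following property. Let $(\delta_x,\delta_u)$ be a row of \eqref{eq:table} that applies, and let $(x,u)$ be a trajectory in $\Z'=\Z(\eps_x,\eps_u)$. Then there are a measurable pair $(x^*,u^*)$ with values in $\Z'$ and a B\'ezier curve of order $p$ with the same endpoints as $x$, such that
\[
\|\B-Sx^*\|\le c_2\delta_x,\qquad\|u_\B-Su^*\|\le c_2\delta_u,\qquad\|\B-x\|\le c_2/p .
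\]
\end{lemma}

\begin{proof}
It suffices to obtain these estimates with $\B(0)=x(0)$ and $\B(T)=x(T)+O(h^2)$. Property~\ref{prop:hermite} then corrects the endpoint and changes $\B$, $v_\B$ and $u_\B$ by $O(h^2)$. All curves below stay within $O(h)$ of $\CX$, where $g$ is invertible and the cutoff equals one.

\emph{Row (A).} Take $(x^*,u^*)=(x,u)$, and define the curve by $v_\B=Sq^{(\gamma)}$ and $\B(0)=x(0)$. Its degree is at most $d+\gamma\le p$. If $i<\gamma$ and $\mathbf b^{(i+1)}=Sq^{(i+1)}+O(h^2)$, then the commutator bound gives
\[
\mathbf b^{(i)}=q^{(i)}(0)+JSq^{(i+1)}+O(h^2)=Sq^{(i)}+O(h^2).
\]
By downward induction, $\B=Sx+O(h^2)$. As $S$ preserves integrals, the middle expression also gives $\B(T)=x(T)+O(h^2)$. The functions $x$, $f(x)$ and $g(x)$ are Lipschitz in time, so $\B=x+O(h)$ and $v_\B=f(x)+g(x)Su+O(h)$. Thus $u_\B=Su+O(h)$.

\emph{Rows (B) and (C).} For (B), take $(x^*,u^*)$ and $y$ from Lemma~\ref{lem:area}. For (C), take $(x^*,u^*)=(x,u)$ and $y$ from Lemma~\ref{lem:commute}. In both cases $y$ is driven by $\hat u=Su^*\in\mathcal P_d$, and
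\[
\|y-Sx^*\|=O(\delta_x),\qquad\|y-x\|=O(h),\qquad y(T)=x(T)+O(h^2).
\]
For $\varphi=f$ or $\varphi=g$, and for every $s\in I$,
\[
\varphi(y(t))=\varphi(y(s))+D\varphi(y(s))X(y(s))\int_s^t(1,\hat u)+O(|t-s|^2).
\]
Substitute these expansions into $v=f(y)+g(y)\hat u$. This gives polynomials $v_s\in\mathcal P_{2d+1}$, continuous in $s$, with $v(t)=v_s(t)+O(|t-s|^2)$. Define the curve by
\[
v_\B(t)=\int_IK_d(t,s)v_s(t)\,ds,\qquad\B(0)=x(0).
\]
Its degree is at most $3d+1+\gamma\le p$, and $v_\B=v+O(h^2)$ by the moment bound. Integrating gives $\B=y+O(h^2)$, and then \eqref{eq:uB} gives $u_\B=\hat u+O(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that \eqref{eq:cert} holds. By Property~\ref{prop:hull}(i), for every $t$ we have $(\B(t),\tilde u_\B(t))\in\Z(0,\eta)$, $\|\B(t)-\bar x(t)\|\le r$ and $\|v_\B(t)\|\le2V+1$. In particular $\B(t)\in\CX$, so Lemma~\ref{lem:lin} gives $(\B(t),u_\B(t))\in\Z$. Since $\Z$ is safe, the tracking certificate yields \eqref{eq:req}.

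(ii) Take $C\ge2c_2+6c_1+1$, and large enough to bound the number of inequalities. We may assume that $p$ is large: after increasing $C$, no trajectory has the required margin for the finitely many other orders. Apply Lemma~\ref{lem:curve} with $\Z'=\Z(C\delta_x,\eps)$. The curve $S(x^*,u^*)$ lies in $\Z'$, so $(\B,u_\B)$ lies in $\Z$. Hence $\B$ is a reference and $\|v_\B\|\le V$.

Now let $\|\B-\bar x\|\le r/2$ and $C\omega(r)\le\eps$. Property~\ref{prop:hull}(ii) gives $\|(\B-\bar x)_j^\sharp\|\le r$ and $\|(v_\B)_j^\sharp\|\le2V$. Lemma~\ref{lem:lin} gives $\|\tilde u_\B-Su^*\|\le c_2\delta_u+\eta$, where
\[
\eta\le c_1(\delta_u+\omega(r))\le2c_1\eps/C .
\]
By Property~\ref{prop:hull}(iii), the kernel points of $S(x^*,u^*)$ lie in $\Z'$. By Property~\ref{prop:hull}(ii), those of $(\B,\tilde u_\B)$ differ from them by at most $2c_2\delta_x$ in the state and $2c_2\delta_u+2\eta$ in the input. The choice of $C$ ensures that $2c_2\delta_x+p^{-2}\le C\delta_x$ and $2c_2\delta_u+3\eta+p^{-2}\le\eps$. Therefore
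\begin{equation}\label{eq:slack}
\big(\B^\sharp_j,(\tilde u_\B)^\sharp_j\big)\in\Z(p^{-2},\eta+p^{-2})\subset\Z(0,\eta),
\end{equation}
and \eqref{eq:cert} holds.
\end{proof}

\section{B\'ezier Reachable Polytopes}

A decision layer only needs to know which pairs of states can be joined. Let $\mathcal R(\eps_x,\eps_u)$ be the set of pairs $(x(0),x(T))$ over all trajectories with margin $(\eps_x,\eps_u)$. Then $\mathcal R=\mathcal R(0,0)$ is the exact reachability relation within $\Z$. The certified pairs form the polytope
\[
\mathcal R_p[\bar x,r]=\{(\B(0),\B(T)):\mathbf F\vec{\mathbf p}\le\mathbf G\}\subset\mathcal R .
\]
Its sections are forward and backward reachable polytopes. Membership is decided by a linear program with $O(p)$ variables and inequalities.

\begin{corollary}\label{cor:reach}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for $p\ge2\gamma-1$.
\begin{enumerate}
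\item[(i)] For a linear model, a single polytope satisfies $\mathcal R(Cp^{-2},Cp^{-2})\subset\mathcal R_p[\bar x,r]\subset\mathcal R$. If some trajectory has positive state and input margins, this polytope is within Hausdorff distance $O(p^{-2})$ of $\mathcal R$.
\item[(ii)] For any model and any row of \eqref{eq:table} that applies to it, there are $O(p^{4n})$ references $\bar x_i$ and a radius $r$ with
\[
\mathcal R(C\delta_x,C\delta_u)\subset\bigcup_i\mathcal R_p[\bar x_i,r]\subset\mathcal R .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\omega=0$. Apply row (C) with a constant reference and $r>2\operatorname{diam}\CX$. For the distance, fix a trajectory with margin $(\eps_0,\eps_0)$. Mixing it, with weight $\theta$, into any trajectory in $\Z$ gives a trajectory with margin $(\theta\eps_0,\theta\eps_0)$ and moves the endpoints by $O(\theta)$. Take $\theta=C/(\eps_0p^2)$; the estimate is understood for $p$ large enough that $\theta\le1$.

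(ii) Let $r$ be a fixed small multiple of $p^{-2}$, so that $\omega(r)\le p^{-2}$. Choose a maximal $cp^{-2}$-separated subset of $\mathcal R(C\delta_x,C\delta_u)\subset\CX\times\CX$, where $c>0$ is a small constant. It has $O(p^{4n})$ elements. For each element, take the curve $\B$ from Theorem~\ref{thm:main}(ii) and use it as the reference. This curve satisfies the three conditions in \eqref{eq:cert} with slack $p^{-2}$, $r$ and $1$, respectively; the first is \eqref{eq:slack}. By Property~\ref{prop:hermite}, we can move its endpoints by up to $cp^{-2}$ while changing $\B$, $v_\B$ and $\tilde u_\B$ by $O(cp^{-2})$. The kernel points change by the same order, so \eqref{eq:cert} still holds if $c$ is small.
\end{proof}

Part (ii) asserts that the references exist. We do not claim an efficient way to find them, or that their number is optimal.

\subsection{Limits to Reducing Conservatism}

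Say that order $p$ \emph{serves} a margin if every pair in $\mathcal R(\eps_x,\eps_u)$ is joined by some B\'ezier curve of order $p$ with $(\B,u_\B)$ in $\Z$. This is necessary for the completeness of any certificate on such curves, polytopic or not. In the following examples tracking is exact and $\Z=\CX\times\CU$, so that $\Z$ itself is not conservative.

\begin{theorem}\label{thm:lower}
Let $T=1$. There are four fixed models satisfying Assumption~\ref{ass:main}, each with a fixed polytope $\Z$, for which the following hold whenever $p\ge2$ and $0<\eps\le1/10$.
\begin{enumerate}
\item[(a)] For a linear model, if order $p$ serves $(1,\eps)$, then $\eps\ge1/(9p^2)$.
\item[(b)] For a linear model, if order $p$ serves $(\eps,1)$, then $\eps\ge1/(40(p+1)^2)$.
\item[(c)] For a smooth model, if order $p$ serves $(\eps,\eps)$, then $\eps\ge1/(256p)$.
\item[(d)] For a Lipschitz model, if order $p$ serves $(1,\eps)$, then $\eps\ge1/(300p)$.
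\end{enumerate}
\end{theorem}

\begin{proof}
We use two elementary facts. First, a polynomial of degree at most $\ell$ that is bounded by $b$ has total variation at most $2\ell b$. Second:
\begin{itemize}
\item[$(*)$] If $N+1$ functions have disjoint supports and $L^1$ norm $a$, and each is within $L^1$ distance $b$ of a fixed linear space of dimension $N$, then $b\ge a$.
\end{itemize}
Indeed, the approximants satisfy a nontrivial linear relation with coefficients $\zeta_j$, and then $a\sum|\zeta_j|\le b\sum|\zeta_j|$.

(a) Take $\ddot q=u$ and $\Z=[-2,2]^2\times[-1,1]$. For $s\in[0,1]$, the input $(1-\eps)\sign(s-t)$ from the origin has margin $(1,\eps)$. The quantity $\int(s-t)u\,dt=q(1)-(1-s)\dot q(1)$ depends only on the final state. So any input $u_s$ with $|u_s|\le1$ and the same endpoints satisfies
\begin{equation}\label{eq:loss}
\int_0^1|s-t|\,|u_s(t)-\sign(s-t)|\,dt=\eps\int_0^1|s-t|\,dt\le\eps/2 .
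\end{equation}
Splitting at $|s-t|=\sqrt{\eps/8}$ gives $\|u_s-\sign(s-\cdot)\|_{L^1}\le3\sqrt\eps$. Suppose that all $u_s$ lie in an affine space of dimension $N$. Take successive differences at $s=j/(N+1)$, for $j=0,\dots,N+1$. Then $(*)$ gives $6\sqrt\eps\ge2/(N+1)$, that is,
\begin{equation}\label{eq:dim}
\eps\ge\frac1{9(N+1)^2}.
\end{equation}
For curves of order $p$ we may take $N=p-1$.

(b) Take $\ddot q=u\in\R^2$, $\CU=[-2,2]^2$ and $\CX=\{\|x\|\le3,\ \dot q_1\le1,\ \dot q_2\le-|q_1|\}$. For $s\in[0,1]$, the trajectory with $q_1=(1-\eps)t-s$, $\dot q_2=-|q_1|-2\eps$ and $q_2(0)=0$ has margin $(\eps,1)$. Any trajectory in $\Z$ with the same endpoints has $t-s-\eps\le q_1\le t-s$, because $\dot q_1\le1$. Thus $\varphi=\dot q_2+|t-s|$ satisfies $\varphi\le\eps$ and $\int\varphi\ge-3\eps$, so $\|\varphi\|_{L^1}\le5\eps$.

Every function $|t-s|$ is therefore within $L^1$ distance $5\eps$ of $\mathcal P_{p-1}$. Second differences in $s$ with step $\Delta=1/(2p+2)$ give $p+1$ tent functions $2(\Delta-|t-s|)_+$ with disjoint interiors of support and norm $2\Delta^2$. By $(*)$, $20\eps\ge2\Delta^2$.

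(c) We place Brockett's integrator \cite{brockett} in a corridor whose width is set by two clocks. Take $\gamma=1$, $x=(y_1,y_2,z,\rho_1,\rho_2)$ and
\[
\dot y_1=u_1,\quad\dot y_2=u_2,\quad\dot z=u_3+y_1u_2-y_2u_1,\quad\dot\rho_1=u_4,\quad\dot\rho_2=u_5,
\]
with $\CU=[-1,1]^5$ and $\CX=\{\|x\|\le2,\ \|y\|\le\rho_1-\rho_2\}$. The trajectory
\[
y=4\eps\Big(\cos\frac t{8\eps},\ \sin\frac t{8\eps}\Big),\quad z=(1+\eps)t,\quad\rho_2=(1-\eps)t,\quad\rho_1=\rho_2+7\eps
\]
has $|u_1|,|u_2|\le\frac12$ and $u_3=u_4=u_5=1-\eps$, and it has margin $(\eps,\eps)$. Any trajectory in $\Z$ with the same endpoints has $\rho_1\le t+7\eps$ and $\rho_2\ge t-\eps$, and hence $\|y\|\le8\eps$. If it has order $p$, then
\[
1+\eps=z(1)\le1+\int_0^1(y_1\dot y_2-y_2\dot y_1)\le1+2\cdot8\eps\cdot16p\eps .
\]

(d) Define $a(\mu,t)=\mu\sin(\pi t/\mu)$ on the lines $\mu=2^{-k}$, $k\ge1$. Two such values satisfy $\mu+\mu'\le3|\mu-\mu'|$, so $a$ is $\pi$-Lipschitz on the union of the lines. Extend it to $\R^2$ with the same constant. Take $\gamma=1$ and
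\[
\dot y=u_1,\quad\dot z=u_2+a(\rho_1-\rho_2,\rho_2)\,u_1,\quad\dot\rho_1=u_3,\quad\dot\rho_2=u_4,
\]
with $\Z=[-3,3]^4\times[-1,1]^4$. Choose $\mu=2^{-k}$ with $1/(8p)<\mu\le1/(4p)$. Start from $(y,z,\rho_1,\rho_2)=(0,0,\mu,0)$ and apply $u_1=\frac12\sign\sin(\pi t/\mu)$ and $u_2=u_3=u_4=1-\eps$. This trajectory has margin $(1,\eps)$.

Along every trajectory in $\Z$ with these endpoints, $\rho_1-\mu$ and $\rho_2$ lie in $[t-\eps,t]$. So the coefficient $a$ is within $\pi\eps$ of $\mu\sin(\pi t/\mu)$. For the given input this yields $z(1)\ge1-\eps+\mu/\pi-\pi\eps/2$. For a curve of order $p$ we have $u_1\in\mathcal P_{p-1}$, and integration by parts yields $z(1)\le1+2p\mu^2/\pi+\pi\eps$. Hence
\[
(1+3\pi/2)\,\eps\ge\frac{\mu(1-2p\mu)}\pi\ge\frac1{16\pi p},
\]
which implies the claim.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together determine all achievable orders. Let $a,b>0$, and ask that for every model in a class and every $\Z$ there be a $C$ such that each order $p$ serves $(Cp^{-a},Cp^{-b})$. This holds exactly in the following cases:
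\[
\begin{array}{l|l}
\text{all models satisfying Assumption~\ref{ass:main}}&a\le2,\ b\le1\\
\text{smooth models}&a\le2,\ b\le2,\ \min(a,b)\le1\\
\text{commuting models}&a\le2,\ b\le2.
\end{array}
\]

\section{Results}

We specialize the theory to the two kinds of planning model used in \cite{source}. The statements here are analytic, and we report no experiments.

\subsection{Pendulum}

The model $\ddot q=-\sin q+u$ is commuting, with $\omega(r)\le r^2$. Take any reference and $r=4C/p$. By Theorem~\ref{thm:main}, the single polytope $\mathcal R_p[\bar x,r]$ contains the endpoints of every trajectory that stays within $C/p$ of the reference and has margin $(Cp^{-2},16C^3p^{-2})$. The torque may switch arbitrarily often, and it need not be close to any reference torque.

\subsection{Double Integrator}

The hopping robot of \cite{source,cluttered} plans with a double integrator. By Corollary~\ref{cor:reach}(i), one polytope with $O(\eps^{-1/2})$ inequalities is complete for margin $(\eps,\eps)$. We compare this with other certificates on a single axis.

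\begin{corollary}\label{cor:size}
Consider the model of Theorem~\ref{thm:lower}(a), with $0<\eps\le1/10$. Suppose that a set of trajectories in $\Z$ joins every pair in $\mathcal R(1,\eps)$.
\begin{enumerate}
\item[(i)] If the set is an affine image of a bounded polytope with $K$ inequalities, then $K\ge\frac13\eps^{-1/2}$. This covers every fixed basis, including splines with fixed knots.
\item[(ii)] If the trajectories are a fixed affine function of their endpoints, then $\eps\ge1/81$.
\item[(iii)] Suppose that each trajectory is a single curve of order $p\ge2$ whose input has its degree-$p$ Bernstein control points in $[-1,1]$ on every interval of a fixed partition of $I$ into $k$ parts. Then
\[
k^2(p+2)\ge\frac1{2\eps}\qquad\text{and}\qquad k(p+1)\ge\frac{\eps^{-3/4}}{\sqrt6}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
A polytope of dimension $N\ge1$ has at least $N+1$ facets, so \eqref{eq:dim} gives (i). In (ii), the trajectories from the origin lie in an affine space of dimension at most $2$, and \eqref{eq:dim} applies again.

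For (iii), let $u$ have Bernstein control points in $[-1,1]$ on $[0,1]$. The $j$th basis polynomial has integral $1/(p+1)$ and centroid $(j+1)/(p+2)$. Hence
\[
\int_0^1(\tfrac12-t)u\,dt\le\sum_{j=0}^p\frac{|p/2-j|}{(p+1)(p+2)}\le\frac{p+1}{4(p+2)}=\int_0^1|\tfrac12-t|\,dt-\frac1{4(p+2)} .
\]
Rescale this to a part of length at least $1/k$, and let $s$ be its midpoint. Then \eqref{eq:loss} gives $\eps/2\ge1/(4k^2(p+2))$. Theorem~\ref{thm:lower}(a) gives $p\ge1/(3\sqrt\eps)$, so $k^2(p+1)^2\ge k^2(p+2)p\ge\eps^{-3/2}/6$.
\end{proof}

By (i), the size of our certificate has the optimal order. The certificates of \cite{source} test Bernstein control points, so (iii) applies to them. They need $\Omega(\eps^{-1})$ inequalities without subdivision \cite[Theorem 1]{source}, and $\Omega(\eps^{-3/4})$ with any subdivision \cite[Corollary 1]{source}. The forward and backward sets defined there also select the curve by a pseudoinverse. This makes membership cheaper to test than a linear program, but by (ii) it leaves a gap that no order or subdivision closes.

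\section{Conclusion}

For fully actuated planning models and a given safe polytope, we obtained B\'ezier certificates of linear size that are sound, and complete up to margins of optimal order. The achievable orders depend on the regularity of the model and on whether its input fields commute. The results are asymptotic, and we have not optimized the constants, so the Bernstein test may remain preferable at low orders. For nonlinear models, it remains open how many references are needed and how to select them efficiently.

\end{document}
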